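# Global selection of traveling waves in a strongly inhibited ring network with a short delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short effective delay allows a strongly inhibited neuronal network to generate fast waves. Roxin and Montbrió used amplitude equations to decide whether these waves travel or stand. That method applies only near onset, and gives no answer when both branches are subcritical. Here we treat the selection problem at arbitrary amplitude. We study their rate model for a sufficiently small delay $D$ and a connectivity of order $1/D$ with finitely many Fourier modes, all inhibitory. We assume that the transfer function is point-symmetric about the operating point, or else that the connectivity has only odd harmonics. We prove three results. 1 - Every solution eventually stays close to a set of states of period $4D$, whose stability in the limit $D\to0$ is decided by a self-adjoint eigenvalue problem. 2 - Suppose the transfer function is logistic, only the first spatial mode is unstable, and the higher odd harmonics are small. Then traveling waves attract an open dense set of initial histories, for all but countably many coupling strengths above threshold. 3 - For saturating transfer functions and an explicit class of connectivities, which includes a range of differences of Gaussians, traveling waves are stable and standing waves are unstable at every coupling strength above threshold.

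## 1. Introduction

Networks of spiking neurons with strong recurrent inhibition oscillate at a frequency set by the latency of their interactions [1]. Roxin, Brunel and Hansel [2] showed that a firing-rate equation with one fixed delay reproduces these oscillations, as well as the waves that appear when inhibition is spatially modulated. Their rate equation predicted traveling waves (TW) where the spiking network produced standing waves (SW).

Roxin and Montbrió [3] explained the discrepancy by a weakly nonlinear analysis for general transfer functions and symmetric connectivities. They concluded that plausible local connectivity favors traveling waves. An expansion at the bifurcation point leaves three questions open.

- Does the selected wave remain selected when the coupling is many times its critical value?
- Which wave appears when both branches are subcritical? In [3] this case could be settled only by simulation, which gave traveling waves.
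- What happens to an arbitrary initial state? Local stability of a wave does not exclude other attractors, periodic or chaotic.

The later work known to us addresses different aspects of the problem. Center manifold theory justifies the local expansions [4]. Equivariant degree theory continues branches of waves globally but does not determine their stability [5]. In related delayed fields, large waves have been continued numerically [6] or constructed explicitly in special cases [7].

More is known for the scalar equation $\dot x=-f(x(t-1))$ with odd $f$. Kaplan and Yorke [8] obtained solutions of period four from a planar Hamiltonian system. Herz [9] used a Lyapunov functional to show that solutions approach these orbits, and López Nieto [10] classified them and their stability. Periodic solutions of vector equations of gradient type have been found variationally [11], and Lyapunov functions for clocked networks with delays are classical [12].

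Our starting point is a vector form of Herz's idea. The scalar stability theory counts sign changes and is not available for a network, so we replace it with a criterion based on the second variation of the functional. We use this criterion to examine all limiting oscillations of the ring with one unstable mode, and to compare the two kinds of waves for local connectivities. We then transfer the conclusions to the original rate equation with a small positive delay.

All results require the symmetry assumption (H3) below. It covers the doubly subcritical cosine case simulated in [3], for sufficiently small delay. It does not cover an asymmetric operating point combined with even harmonics, which is also studied there.

Section 2 formulates the model and states the results. Section 3 develops the Lyapunov functional and the stability criterion. Section 4 proves global selection, and Section 5 treats local connectivities. The passage to positive delay is in the Appendix.

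## 2. The rate model in the small delay limit

### 2.1 Scaling and assumptions

The model of [2,3] is

$$\dot r(x,t)=-r(x,t)+\Phi\big[(J*r)(x,t-D)+I\big],\tag{1}$$

where $J*r=\frac1{2\pi}\int_{-\pi}^{\pi}J(x-y)r(y)\,dy$. As in [3], $I$ is adjusted to keep a uniform state $R=\Phi(I_*)$ fixed, with $I_*=J_0R+I$. For small $D$, mode $j$ begins to oscillate at $J_j\approx-\pi/(2D\Phi'(I_*))$. We therefore write $J=-K/D$ with $K$ fixed, and assume throughout:

- **(H1)** $\Phi$ is smooth and bounded, and $\Phi'>0$.
- **(H2)** $K(x)=\sum_{|j|\le N}K_je^{ijx}$ is nonzero, with $K_j=K_{-j}\ge0$.
- **(H3)** Either $\Phi(I_*+v)-R$ is odd in $v$, or $K_j=0$ for all even $j$.

Let $Y$ be the real span of the harmonics with $K_j>0$, and put

$$u=J*(r-R)\in Y,\qquad f(v)=\tfrac12\big[\Phi(I_*+v)-\Phi(I_*-v)\big].$$

With time measured in units of the delay,

$$\dot u(t)=-Du(t)-K*f(u(t-1)).\tag{2}$$

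In the second case of (H3) we have used that $u(x+\pi)=-u(x)$, so that $K$ annihilates the even part of the nonlinearity.

The rate is recovered from $u$ through a stable linear equation. Hence exponential convergence of $u$ to a wave gives exponential convergence of $r$ to a wave. The map from histories of $r$ to histories of $u$ is continuous, affine and onto, so open dense sets pull back to open dense sets. It therefore suffices to study (2).

Give $Y$ the inner product $\langle u,v\rangle=\sum_j\hat u_j\overline{\hat v_j}/K_j$. Then $K*f(u)=\nabla U(u)$, where

$$U(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\int_0^{u(x)}f(v)\,dv\,dx.$$

This potential is even and has a positive definite Hessian. The phase space is $X=C([-1,0],Y)$, and $u_t\in X$ denotes the history at time $t$. We write $T_D$ for the time-4 map of (2).

### 2.2 Locked states

Call a function of time *antiperiodic* if $\psi(t+2)=-\psi(t)$. A *locked state* is an antiperiodic solution of (2) with $D=0$. Let $\mathcal C\subset X$ be the set of their histories.

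On antiperiodic functions define

$$B\psi(t)=\frac12\int_{t-1}^{t+1}\psi .$$

Since $(B\psi)'(t)=-\psi(t-1)$, the locked states are exactly the antiperiodic solutions of

$$u=B\,K*f(u).\tag{3}$$

The operator $B$ is compact and self-adjoint. For odd $n$ it multiplies $e^{in\pi t/2}$ by $\frac2\pi b_n$, where

$$b_n=(-1)^{(|n|-1)/2}/|n|.$$

For a locked state put $H(t)=\nabla^2U(u(t))$, which has period 2. The largest eigenvalue of $BH$ on antiperiodic functions is

$$\Lambda(u)=\max_{\psi\ne0}\frac{\int_0^2\langle\psi,B\psi\rangle}{\int_0^2\langle H^{-1}\psi,\psi\rangle}.\tag{4}$$

If $u\neq0$, then $\dot u$ is an eigenfunction with eigenvalue 1.

### 2.3 Main results

We call a periodic orbit *stable* if its Floquet multiplier 1 is algebraically simple and all others lie inside the unit circle. This implies exponential orbital stability. We call a state *unstable* if it has a multiplier outside the unit circle.

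**Theorem 1 (arbitrary symmetric connectivity).** *Assume (H1)–(H3).*

*(a) For every $\varepsilon>0$ there is $D_0>0$ such that, for $0\le D\le D_0$, every solution of (2) is within $\varepsilon$ of $\mathcal C$ at all late times. For $D=0$ every solution tends to $\mathcal C$.*

*(b) A locked state is unstable if and only if $\Lambda>1$. A nonzero locked state is stable if $\Lambda=1$ is a simple eigenvalue.*

The second theorem needs a condition on the shape of the sigmoid:

- **(U)** For some $v_0\ge0$, we have $f''\ge0$ on $(0,v_0)$ and $f''<0$ on $(v_0,\infty)$.

**Theorem 2 (global selection).** *Assume (H1)–(H3), (U), and*

$$K_1f'(0)>\frac\pi2,\qquad K_j\sup f'<\frac\pi2\quad\text{for even }j.$$

*(a) Let $K_3=K_5=\dots=0$ and $D=0$. There is $\rho_*>0$ such that the two waves $\rho_*\cos(x\mp\pi t/2)$ are stable. Every locked state not on their orbits is unstable.*

*(b) Let $\Phi$ be real analytic. There is a countable set $E$, depending only on $f$, with the following property. Fix $K_1\notin E$, the degree $N$ and the even coefficients, and let $K_3,K_5,\dots$ be sufficiently small. Then, for all sufficiently small $D>0$, Eq. (1) has two stable traveling waves of period $4D+O(D^2)$, which are mirror images of each other. Together they attract an open dense set of continuous initial histories.*

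The third theorem allows many unstable modes. A *standing wave of wavenumber $k$* is a locked state which is even in $x$ and in $t$, satisfies $u(x+\pi/k,t)=-u(x,t)$, and has the signs of $\cos kx\cos(\pi t/2)$ in the following sense:

$$u>0,\quad \partial_xu<0,\quad \partial_tu<0\qquad\text{for }0<kx<\pi/2,\ 0<t<1.$$

Write $b_n^+=\max(b_n,0)$. Sums over $n$ always run over odd integers.

**Theorem 3 (local connectivity).** *Assume (H1)–(H3) and $f''<0$ on $(0,\infty)$. Let $k\ge1$ satisfy $K_kf'(0)>\pi/2$ and*

$$\sum_{n\ge3}n^2K_{nk}<K_k.\tag{5}$$

*(a) Standing waves of wavenumber $k$ exist. Each continues to a periodic solution of (2) with the same nodes for small $D>0$, and is unstable for all small $D\ge0$.*

*(b) Suppose also that $K_j\le K_k$ for all $j$, and that*

$$\sum_n b_n^+K_{nk+q}+\frac23\sum_{n\ge3}K_{nk}<2K_k\qquad\text{for all integers }q\ne0.\tag{6}$$

*Then (2) has stable traveling waves of wavenumber $k$ for all small $D\ge0$.*

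Conditions (5) and (6) are unchanged when $K$ is multiplied by a positive constant, so they place no upper bound on the coupling. In all three theorems the admissible range of $D$ depends on $K$ and $f$.

### 2.4 Illustrative examples

*The logistic function.* For $\Phi(I)=\alpha/(1+e^{-\beta I})$,

$$f'(v)=\frac{\alpha\beta}2\,\frac{1+CS}{(C+S)^2},\qquad C=\cosh\beta I_*,\quad S=\cosh\beta v.$$

For $v>0$, $f''$ has the sign of $C^2-2-CS$. Thus (U) holds at every operating point, and $f''<0$ on $(0,\infty)$ when $C\le2$.

At $I_*=0$, Theorem 2 allows any even harmonics below their linear threshold. At any $I_*$, it applies to $J=2J_1\cos x$. This includes the low firing rate used in [3], where both branches are subcritical.

*A simple condition for $k=1$.* The requirements on the shape of $K$ in Theorem 3 all follow from

$$\max(K_0,K_2)+\sum_{j\ge3}j^2K_j<K_1.\tag{7}$$

To check (6), note that for even $q\neq0$ the weights multiplying $K_{\pm1}$ sum to at most 1. For odd $q$ those multiplying $K_0$ and $K_{\pm2}$ sum to at most 2. The remaining terms total at most $\frac83\sum_{j\ge3}K_j$.

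*Differences of Gaussians.* Let $K_j\propto e^{-j^2\sigma_i^2/2}-e^{-j^2\sigma_e^2/2}$ with $\sigma_i<\sigma_e$, truncated at any $N\ge k$. Writing $K_j$ as an integral of $j^2e^{-j^2a}$ over $a$ gives

$$K_{lk}\le l^2e^{-(l^2-1)k^2\sigma_i^2/2}K_k\qquad(l\geq 1).$$

Hence (7) holds if $\sigma_i\ge1.2$, and (5) holds if $k\sigma_i\ge1.1$. The latter range contains the most unstable wavenumber, $k\sigma_i\approx\sqrt2$, of narrow kernels with similar widths.

## 3. Locked states and their stability

In this section $D=0$. Apart from the existence of solutions, we use only that $U$ is a smooth even function with positive definite Hessian on a Euclidean space.

### 3.1 A Lyapunov functional

The history $u_t$ determines $u$ on $[t-1,t+1]$. We may therefore define a smooth function on $X$ by

$$V(u_t)=\langle u(t),u(t+1)\rangle+\int_{t-1}^t\langle\nabla U(u),u\rangle-\int_{t-1}^{t+1}U(u).\tag{8}$$

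Write $u_\pm=u(t\pm1)$. Differentiating, and using that $U$ is even, gives

$$\frac{d}{dt}V(u_t)=-\Big[U(-u_+)-U(u_-)-\langle\nabla U(u_-),-u_+-u_-\rangle\Big].\tag{9}$$

By strict convexity the bracket is positive unless $u_+=-u_-$. Thus $V(T_0\phi)<V(\phi)$ for $\phi\notin\mathcal C$, while $T_0$ fixes every point of $\mathcal C$.

**Lemma 1.** *The derivative of $V$ vanishes on $\mathcal C$, and $V(\mathcal C)$ has measure zero.*

*Proof.* Let $u$ be locked, and let $y$ solve the variational equation

$$\dot y(t)=-H(t-1)y(t-1).\tag{10}$$

Then

$$V'(u_0)y_0=\langle y(0),u(1)\rangle+\langle u(0),y(1)\rangle+\int_{-1}^0\langle Hy,u\rangle-\int_0^1\langle\nabla U(u),y\rangle .$$

Since $\nabla U(u(t))=\dot u(t-1)$, the last two terms sum to $-\big[\langle y(t),u(t-1)\rangle\big]_0^1$. The total is $\langle y(0),u(1)+u(-1)\rangle=0$.

The pair $(u,w)=(u(t),u(t-1))$ solves the Kaplan–Yorke system $\dot u=-\nabla U(w)$, $\dot w=\nabla U(u)$. For an arbitrary initial value $p\in Y^2$ of this system, let $\phi_p$ be the first component of the solution on $[-1,0]$. Every element of $V(\mathcal C)$ is a critical value of the smooth function $p\mapsto V(\phi_p)$. Sard's theorem gives the second claim. ∎

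Theorem 1(a) is deduced from (9) and Lemma 1 in Appendix A.1.

### 3.2 Linear stability analysis

We now prove Theorem 1(b). For solutions of (10) put $Ay_0=-y_2$. The operator $A$ is compact, and $A^2=T_0'(u_0)$. Its fixed vectors are the histories of antiperiodic solutions of (10). The analogue of (8) is

$$Q(y_0)=\langle y(0),y(1)\rangle+\frac12\int_{-1}^0\langle Hy,y\rangle-\frac12\int_0^1\langle Hy,y\rangle .$$

Because $H$ has period 2, the calculation leading to (9) gives

$$Q(y_0)-Q(Ay_0)=\frac12\int_0^2\big|H(t-1)^{1/2}\big(y(t+1)+y(t-1)\big)\big|^2dt.\tag{11}$$

The right side vanishes only if $Ay_0=y_0$. The calculation in Lemma 1 shows that fixed vectors lie in the kernel of $Q$.

*Step 1: the state is unstable exactly when $Q$ takes a negative value.* Extend $Q$ as a Hermitian form. For an eigenvector with eigenvalue $\mu\ne1$, (11) gives $(1-|\mu|^2)Q>0$. So the only possible eigenvalue on the unit circle is 1, and $|\mu|>1$ forces $Q<0$.

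The eigenvalue 1 is semisimple. Indeed, if $Ay=y+p$ and $Ap=p$, then $Q(Ay)=Q(y)$, and (11) gives $p=0$. If no eigenvalue lies outside the unit circle, $A^ny$ therefore converges to a fixed vector for every $y$. In that case $Q(y)\ge\lim Q(A^ny)=0$.

*Step 2: $Q\ge0$ exactly when $\Lambda\le1$.* For $\sigma>0$ and $\eta\in W^{1,2}([0,1],Y)$ define

$$\mathcal Q_\sigma(\eta)=2\langle\eta(0),\eta(1)\rangle+\int_0^1\Big[\sigma^{-1}\langle H(t-1)^{-1}\dot\eta,\dot\eta\rangle-\sigma\langle H(t)\eta,\eta\rangle\Big]dt.\tag{12}$$

Then $2Q(y_0)=\mathcal Q_1(y|_{[0,1]})$. These restrictions are the $C^1$ functions with $\dot\eta(1)=-H(0)\eta(0)$, which are dense in $W^{1,2}$. Thus $Q\ge0$ if and only if $\mathcal Q_1\ge0$.

Integration by parts shows that $\eta$ is in the kernel of $\mathcal Q_\sigma$ exactly when, for some $\zeta$,

$$\dot\eta=-\sigma H(t-1)\zeta,\quad\dot\zeta=\sigma H(t)\eta,\quad\zeta(1)=\eta(0),\quad\zeta(0)=-\eta(1).\tag{13}$$

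Joining $\zeta(t+1)$ on $[-1,0]$ to $\eta$ on $[0,1]$ identifies this kernel with the antiperiodic solutions of $y=\sigma BHy$.

The form $\mathcal Q_\sigma$ is a compact perturbation of a coercive form, and it decreases strictly with $\sigma$ on nonzero $\eta$. It is coercive for small $\sigma$, because $2\langle\eta(0),\eta(1)\rangle\ge|\eta(0)|^2-\int|\dot\eta|^2$. It therefore remains coercive until it first has a kernel, at $\sigma=1/\Lambda$, and takes negative values after that. This proves Step 2.

Finally, if $\Lambda=1$ is simple, then 1 is an algebraically simple eigenvalue of $A$ and all others lie inside the unit circle. The state is then stable. ∎

## 4. One unstable mode

This section proves Theorem 2. Until the last step we take $K_3=K_5=\dots=0$.

### 4.1 Reduction to the first harmonic

Let $u$ be locked and put $v=u+u(\cdot+\pi)$. The function $f(u)+f(u(\cdot+\pi))$ has only even spatial harmonics, and its modulus is at most $|v|\sup f'$. By (3),

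$$\|v\|_{L^2}\le\frac2\pi\max_{j\text{ even}}K_j\,\sup f'\,\|v\|_{L^2}.$$

Hence $v=0$, and $u=\mathrm{Re}(\bar z(t)e^{ix})$. The plane of such functions is invariant, and on it

$$\dot z(t)=-g(|z(t-1)|)\,z(t-1),\qquad g(\rho)=\frac{K_1}\pi\int_{-\pi}^\pi f'(\rho\cos x)\sin^2x\,dx.\tag{14}$$

The function

$$F(\rho)=\rho g(\rho)=\frac{K_1}{\pi}\int_{-\pi}^{\pi} f(\rho\cos x)\cos x\,dx$$

is bounded and has $F'>0$. On this plane $H$ acts as $F'(|z|)$ along $z$ and as $g(|z|)$ along $iz$. Instability within the plane implies instability in $Y$.

**Lemma 2.** *There is $\rho_*>0$ such that $g(\rho)-\pi/2$ has the sign of $\rho_*-\rho$. Moreover $g'(\rho_*)<0$.*

*Proof.* We have

$$\rho^3g'(\rho)=\frac{4K_1}\pi\int_0^\infty vf''(v)\sqrt{(\rho^2-v^2)_+}\,dv.$$

By (U) this is nonnegative for $\rho\le v_0$. For $\rho>v_0$, the ratio $(\rho^2-v^2)_+/(\rho^2-v_0^2)$ decreases with $\rho$ if $v<v_0$ and is nondecreasing if $v>v_0$, strictly so when $v<\rho$. Hence $\rho^3g'(\rho)/\sqrt{\rho^2-v_0^2}$ is strictly decreasing. So $g'$ is nonnegative on an initial interval, possibly empty, and negative afterwards. The claim follows from $g(0)=K_1f'(0)>\pi/2$ and $g(\infty)=0$. ∎

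### 4.2 Solution types and their stability

*Stationary uniform state.* For $z=0$ we have $\Lambda\ge\frac2\pi g(0)>1$, so this state is unstable.

*Traveling waves.* Suppose $|z|=\rho>0$ is constant. Then $\ddot z=-g(\rho)^2z$, so up to rotation and reflection $z=\rho e^{i\omega t}$. Equation (14) requires

$$\omega=g(\rho)=\pi/2+2\pi l,\qquad l=0,1,2,\dots$$

For $l=0$ we have $\rho=\rho_*$ and $F'(\rho_*)<g(\rho_*)=\pi/2$. Since $B\le2/\pi$, the quotient (4) is at most 1 on the plane. Equality requires that $\psi$ be everywhere parallel to $iz$ and contain only the frequencies $\pm\pi/2$. It is then a constant real multiple of $iz$.

The even spatial harmonics decouple, because $f'(u)$ has period $\pi$ in $x$. Their eigenvalues are below 1 by the bound used in Section 4.1. Thus $\Lambda=1$ is simple, and the wave is stable.

For $l\ge1$ take $\psi=i\cos(2\pi lt)e^{i\omega t}$. Its frequencies are $\pi/2$ and $\pi/2+4\pi l$, and $B$ is positive on both. The quotient (4) exceeds $\omega/\pi>1$, so these faster waves are unstable.

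*States with varying amplitude.* With $w(t)=z(t-1)$, a locked state solves

$$\dot z=-g(|w|)w,\qquad\dot w=g(|z|)z.\tag{15}$$

Let $W'=F$. Both $W(|z|)+W(|w|)$ and $L=\mathrm{Im}(\bar wz)$ are conserved. The quantity $c=\mathrm{Re}(\bar wz)$ satisfies

$$\frac d{dt}|z|^2=-2g(|w|)c,\qquad\dot c=|z|F(|z|)-|w|F(|w|),\qquad c^2=|z|^2|w|^2-L^2.$$

Let $\rho_+>\rho_-\ge0$ be the maximum and minimum of $|z|$, and hence of $|w|$. When $|z|$ is maximal, $|w|$ is minimal and $c=0$. After a time shift, rotation and reflection we may assume

$$z(0)=\rho_+,\qquad w(0)=-i\rho_-,\qquad L=\rho_+\rho_-.\tag{16}$$

On a level curve of $W(|z|)+W(|w|)$, the product $|z||w|$ increases with $|z|$ while $|z|<|w|$ and decreases afterwards. So $c$ vanishes only at $|z|=\rho_\pm$, where $\dot c\ne0$. Consequently $|z|$ falls strictly from $\rho_+$ to $\rho_-$ in some time $\tau$ and returns in the same time. At time $2\tau$ the pair $(z,w)$ is a rotation of its initial value.

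Since $z(1)=-w(0)=i\rho_-$, we have $1=m\tau$ for an odd integer $m$. We distinguish two cases.

*i. Rapid modulation, $m\ge3$.* We use Jacobi's conjugate point argument. Both $\dot z$ and $iz$ are antiperiodic solutions of (10). By (16), the combination $y=\dot z-iaz$ vanishes at $t=0$ for a suitable real $a$. It then also vanishes at $t=2\tau<1$.

Let $\eta=y$ on $[0,2\tau]$ and $\eta=0$ on $[2\tau,1]$. Integration by parts gives $\mathcal Q_1(\eta)=0$. If $\mathcal Q_1$ were nonnegative, $\eta$ would belong to its kernel and solve (13). As $\eta$ vanishes on an interval, it would vanish identically. This is impossible, because $\mathrm{Re}(\bar zy)=\frac12\frac d{dt}|z|^2$ is nonzero on $(0,\tau)$. Hence these states are unstable.

*ii. Standing and mixed waves, $m=1$.* By (16) and reversibility, $z(-t)=\overline{z(t)}$. If $L=0$, then $z$ is real and positive on $(0,1)$.

If $L>0$, then $\arg z$ increases at the rate $g(|w|)L/|z|^2$. Regard $|w|=\sigma(\rho)$ as a function of $\rho=|z|$. The total increase on $[0,\tau]$ is

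$$\Theta=\int_{\rho_-}^{\rho_+}\frac{L\,d\rho}{\rho\sqrt{\rho^2\sigma^2-L^2}}.\tag{17}$$

Convexity of $W$ gives $\sigma\ge\rho_++\rho_--\rho$. Therefore $\rho\sigma-L\ge(\rho_+-\rho)(\rho-\rho_-)$ and $\rho\sigma+L\ge2L$, so that

$$\Theta\le\sqrt{\frac L2}\int_{\rho_-}^{\rho_+}\frac{d\rho}{\rho\sqrt{(\rho_+-\rho)(\rho-\rho_-)}}=\frac\pi{\sqrt2}.$$

Since $z(1)=i\rho_-$, it follows that $\Theta=\pi/2$. Thus $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$ are both positive on $(0,1)$.

For either value of $L$, put $\gamma(t)=g(|z(t)|)$. The real and imaginary parts of $z$ solve the scalar problem $\lambda y=B(\gamma y)$ with $\lambda=1$. For $0\le t\le1$ and antiperiodic $\psi$,

$$B\psi(t)=\int_0^{1-t}\psi\quad(\psi\text{ even}),\qquad B\psi(t)=\int_{1-t}^1\psi\quad(\psi\text{ odd}).\tag{18}$$

Let $y$ be an even or odd eigenfunction which is positive on $(0,1)$. By (18), it decreases strictly to $y(1)=0$ if it is even, and increases strictly from $y(0)=0$ if it is odd. The angle $\arctan[y(t)/y(1-t)]$ therefore changes by $\pi/2$ over $[0,1]$. Integrating its derivative gives

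$$\frac\pi2\lambda=2\int_0^1\gamma\,P_y,\qquad P_y(t)=\frac{y(t)^2}{y(t)^2+y(1-t)^2}.$$

Since $\int_0^1P_y=\frac12$, this can be written as

$$\frac\pi4(\lambda-1)=\int_0^1\Big(\gamma-\frac\pi2\Big)P_y.\tag{19}$$

For the even eigenfunction $y_e=\mathrm{Re}\,z$, the integral is zero. As $|z|$ is strictly decreasing, Lemma 2 shows that $\gamma-\pi/2$ has the sign of $t-t_*$ for some $t_*\in(0,1)$.

Now let $y_o$ be a positive odd eigenfunction. The weight $P_{y_o}$ is strictly increasing, while $P_{y_e}$ is strictly decreasing. So for a suitable $a>0$ the difference $P_{y_o}-aP_{y_e}$ also has the sign of $t-t_*$. Subtracting $a$ times the vanishing integral from (19) shows that *every positive odd eigenfunction has $\lambda>1$.*

If $L>0$, the function $\mathrm{Im}\,z$ contradicts this, so no such mixed wave exists. If $L=0$, the operator on odd functions has a nonnegative kernel, and hence a nonnegative top eigenfunction $y_o$. By (18) it is positive on $(0,1)$. Then $iy_o$ is an eigenfunction of $BH$ with eigenvalue greater than 1, and the standing wave is unstable.

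This completes the proof of Theorem 2(a).

### 4.3 The basin of the traveling waves

Say that a compact set $M\subset\mathcal C$ *has a gap* if there is $\nu>1$ such that every point of $M$ has a multiplier of modulus greater than $\nu$, and none of modulus $\nu$. The following is proved in Appendix A.3.

**Proposition 3.** *Suppose $\mathcal C$ is a finite disjoint union of stable periodic orbits and compact sets with a gap. Then for small $D\geq0$ the continuations of the stable orbits attract an open dense subset of $X$.*

We verify its hypothesis in three steps.

*Step 1: outside a countable set of $K_1$, only countably many pairs $(\rho_+,\rho_-)$ occur.* For constant $|z|$ this holds because $g$ is analytic and nonconstant. For $\rho_-=0$, the time $\tau$ is analytic in $\rho_+$. It is nonconstant because $\tau\ge\rho_+/\sup F$, so $m\tau=1$ has countably many solutions.

On the connected region $\rho_+>\rho_->0$, the initial value problem (15)–(16) defines analytic functions $\tau$ and $\Theta$. Here $\Theta$ and $\tau_0=K_1\tau$ do not depend on $K_1$.

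The function $\Theta$ is not constant. As $\rho_\pm\to0$ with a fixed ratio, the rescaled system becomes linear and $\Theta\to\pi/2$. On the other hand, $g$ decreases strictly near $\rho_*$, so $W$ is strictly concave there as a function of $\rho^2$. For $\rho_\pm$ in that range, $\sigma^2<\rho_+^2+\rho_-^2-\rho^2$ between the endpoints, and (17) gives

$$\Theta>\int_{\rho_-}^{\rho_+}\frac{L\,d\rho}{\rho\sqrt{(\rho_+^2-\rho^2)(\rho^2-\rho_-^2)}}=\frac\pi2 .$$

A locked state has $\Theta\in\pi\mathbb Q$ and $m\tau_0=K_1$. A level set of a nonconstant analytic function on a connected planar domain is a countable union of points and analytic arcs [13]. On each arc of $\{\Theta\in\pi\mathbb Q\}$, the function $\tau_0$ is either constant or has countable level sets. Let $E$ consist of the integer multiples of these constant values. It is countable and has the required property.

*Step 2: gaps.* Let $K_1\notin E$, and remove the two stable orbits from $\mathcal C$. They are isolated in $\mathcal C$, so the remainder is compact. Its image under the continuous map $(\rho_+,\rho_-)$ is a countable compact set.

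States with the same image are related by symmetries and have the same multipliers. By part (a), each fiber therefore has a gap. By compactness and continuity of the spectrum, the same $\nu$ works for nearby fibers. A countable metric space has a basis of sets that are both open and closed. We thus obtain a finite partition into compact sets with a gap.

*Step 3: small odd harmonics.* Pose (2) on all trigonometric polynomials of degree at most $N$, where $T_0$ depends smoothly on $K$. The components outside $Y$ are constant in time and add no multiplier of modulus greater than 1. By (3) and compactness, for small $K_3,K_5,\dots$ all locked states lie near those already classified. Those near a set with a gap form a compact set with the same gap.

At each stable wave, the linearization of (3) is the identity minus a compact operator, with kernel spanned by $\dot u$. It is invertible on even functions of $x\mp\pi t/2$, so the wave persists. Any nearby solution can be shifted in time so that its difference from the original wave is orthogonal to $\dot u$. On that slice the linearization is injective with closed range, which gives local uniqueness. The eigenvalue 1 persists by time invariance, and the others stay below 1. Hence the perturbed wave is stable.

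Proposition 3 now applies. Appendix A.2 shows that the continued orbits are traveling waves of period $4+O(D)$, which is $4D+O(D^2)$ in the time of Eq. (1). This proves Theorem 2(b). ∎

## 5. Local connectivities

We now prove Theorem 3. Put $s=\pi t/2$ and $\kappa_j=2K_j/\pi$. Equation (3) becomes $u=\mathcal Mf(u)$, where $\mathcal M$ multiplies $e^{i(jx+ns)}$ by $\kappa_jb_n$. The nonzero eigenvalues of $BH$ are those of $\mathcal Mh$, where $h=f'(u)$. This operator is self-adjoint in $L^2$ with weight $h$.

### 5.1 Positivity

Let $G(\xi)$ be even and strictly decreasing on $[0,\pi]$, with $G(\xi+\pi)=-G(\xi)$. Consider even or odd functions that also change sign under a shift by $\pi$. On their restrictions to $(0,\pi/2)$, convolution with $G$ has the kernel

$$\pi^{-1}\big[G(\xi-\xi')\pm G(\xi+\xi')\big]>0 .$$

By (5) and $|\sin n\xi|\le n\sin\xi$ on $(0,\pi)$, this applies to both

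$$G_1=2\sum_{n\ge1}\kappa_{nk}\cos n\xi\qquad\text{and}\qquad G_2=2\sum_{n\ge1}b_n\kappa_{nk}\cos n\xi .$$

By (18), $B$ has a nonnegative kernel in each time parity, and two applications give a positive kernel.

We use Jentzsch's theorem in the following form. Suppose a compact self-adjoint operator $P$ has a nonnegative kernel and $P^2$ has a positive kernel. Then its top eigenvalue is simple, with a positive eigenfunction. Pairing with that eigenfunction shows that any positive eigenfunction belongs to the top eigenvalue. It also shows that if $Pv<v$ for some $v>0$, the top eigenvalue is less than 1.

### 5.2 Standing waves

Let $\xi=kx$, and consider functions that change sign when $\xi$ or $s$ is shifted by $\pi$. In each of the four parity classes, $\mathcal M$ preserves positivity on the cell $\Omega=(0,\pi/2)^2$.

*Existence.* Since $\kappa_kf'(0)>1$, the function $u^0=\epsilon\cos\xi\cos s$ satisfies $\mathcal Mf(u^0)\ge u^0$ on $\Omega$ for small $\epsilon$. Its iterates increase on $\Omega$ and are bounded in $C^1$, so they converge to a locked state. Differentiating the iteration shows that $u_\xi\le0$ and $u_s\le0$ are preserved. These inequalities are strict in the limit, since $-u_\xi$ and $-u_s$ are nonzero nonnegative fixed vectors of $(\mathcal Mh)^2$.

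*Instability.* Let $u$ be any standing wave, and put $v=u_{\xi s}$. This function is odd in both variables. Differentiating (3) twice gives

$$\mathcal M(hv)=v+\chi,\qquad\chi=-\mathcal M\big(f''(u)u_\xi u_s\big)>0\quad\text{on }\Omega.$$

Since $\iint_\Omega v=u(0,0)>0$, the positive part $v^+$ of $v$ on $\Omega$ is nonzero. Extend it with the symmetries of $v$. In the weighted inner product on $\Omega$,

$$(v^+,\mathcal Mhv^+)\ge(v^+,\mathcal Mhv)=(v^+,v+\chi)>(v^+,v^+).$$

Hence $\Lambda>1$.

*Continuation.* The functions that are even in $\xi$ and change sign under $\xi\mapsto\xi+\pi$ form an invariant subspace of (2). Within it, the class odd in $s$ has the positive eigenfunction $-u_s$, so its top eigenvalue is 1 and is simple. In the class even in $s$, concavity gives $\mathcal M(hu)<\mathcal Mf(u)=u$, so the top eigenvalue is less than 1.

By Section 3.2, the wave is stable within this subspace. It therefore continues there to small $D>0$, with the same nodes. In the full space its multiplier outside the unit circle persists. This proves part (a).

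### 5.3 Traveling waves

Now let $\xi=kx-s$ and $u=p(\xi)$. Equation (3) becomes $p=G_2*f(p)$. Iteration from $\epsilon\cos\xi$ gives an even solution with $p(\xi+\pi)=-p(\xi)$, and with $p>0$ and $p'<0$ on $(0,\pi/2)$.

Perturbations split into sectors $e^{iqx}\sum_nc_ne^{in\xi}$ with $q\in\mathbb Z$. In sector $q$, the multipliers of $\mathcal M$ are $b_n\kappa_{nk+q}$. Let $\Lambda_q$ be the top of the spectrum of $\mathcal Mh$ in that sector.

*The sector $q=0$.* Among odd functions, $-p'$ is a positive eigenfunction with eigenvalue 1. Among even functions, $G_2*(hp)<p$. Thus $\Lambda_0=1$, and it is simple.

*The sectors $q\ne0$.* The function $h=f'(p)$ is even, has period $\pi$, and increases on $(0,\pi/2)$. Its Fourier coefficients satisfy

$$h_{2l}=-\frac2\pi\int_0^{\pi/2}h'(\xi)\frac{\sin2l\xi}{2l}\,d\xi\qquad(l\ne0).$$

With $d=-h_2$, it follows that $0<d<h_0$ and $|h_{2l}|\le d$ for $l\ne0$.

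Discarding the negative multipliers can only increase $\Lambda_q$. Put $a_n=b_n^+\kappa_{nk+q}\le\kappa_k$. Then $\Lambda_q$ is at most the norm of the matrix $\sqrt{a_na_{n'}}\,h_{n-n'}$. On a unit vector its quadratic form is at most

$$(h_0-d)\sum_n a_n|c_n|^2+d\Big(\sum_n\sqrt{a_n}\,|c_n|\Big)^2.$$

The Cauchy–Schwarz inequality now gives

$$\Lambda_q\le(h_0-d)\kappa_k+d\sum_nb_n^+\kappa_{nk+q}.\tag{20}$$

To compare this with 1, test $\Lambda_0=1$ with $\psi=h\sin\xi$. The mean of $\psi^2/h$ is $(h_0+d)/2$. The Fourier coefficients of $\psi$ have modulus $(h_0+d)/2$ for $n=\pm1$, and at most $d$ otherwise. Hence

$$\frac{h_0+d}2\ge\frac{\kappa_k(h_0+d)^2}2-\frac23d^2\sum_{n\ge3}\kappa_{nk}.$$

Dividing by $(h_0+d)/2\ge d$ and inserting the result in (20), we obtain

$$\Lambda_q\le1+d\Big[\sum_nb_n^+\kappa_{nk+q}+\frac23\sum_{n\ge3}\kappa_{nk}-2\kappa_k\Big].$$

By (6), $\Lambda_q<1$. Thus $\Lambda=1$ is simple and the wave is stable. By Appendix A.2 it continues to a stable traveling wave for small $D$. ∎

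## 6. Conclusions

Under (H1)–(H3), the fast dynamics of the delayed ring has a Lyapunov functional in the small delay limit. The stability of an oscillation of any amplitude is then a self-adjoint problem, and the competition between waves can be decided far from onset.

With one unstable harmonic, the direction of the primary bifurcation does not decide the outcome above threshold. What matters is that $g$ crosses the value $\pi/2$ only once. This explains, for small delay, the traveling waves found numerically in [3] for the pure cosine kernel, where the cubic amplitude equations are inconclusive. For the local kernels of Theorem 3, standing waves are stable within their own symmetry class but unstable to perturbations that break reflection symmetry.

Several restrictions remain. The bound on $D$ comes from compactness and is not explicit. We do not know whether the exceptional set $E$ is needed. For the kernels of Theorem 3 we have not excluded further attractors. Most importantly, identity (9) depends on (H3). Selection at finite amplitude for an asymmetric operating point together with strong even harmonics is still open.

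## Appendix A. Passing to a small positive delay

### A.1 Proof of Theorem 1(a)

Let $M_0=\sup|\nabla U|$. Since $U$ is convex and $Y$ has finite dimension,

$$\langle\nabla U(v),v\rangle\ge U(v)\ge c_0|v|-C_0$$

for some $c_0,C_0>0$. For $t\ge1$, a solution of (2) satisfies $|u(t)-e^{-D}u(t-1)|\le M_0$. Therefore

$$\tfrac12\tfrac d{dt}|u|^2\le-\langle\nabla U(u(t-1)),u(t)\rangle\le-c_0|u|+C_0+c_0M_0+M_0^2.$$

So every solution with $0\le D\le1$ eventually remains in one compact set $\mathcal X\subset X$ of uniformly bounded, uniformly Lipschitz histories. In particular $\mathcal C$ is compact.

The rest is a standard argument in the spirit of Conley [14]. Suppose $D_n\to0$, where $D_n=0$ is allowed. Suppose $\phi_n$ is a limit point of an orbit of $T_{D_n}$, and that $\phi_n\to\phi\notin\mathcal C$. By (9) and Lemma 1, we can choose $a\notin V(\mathcal C)$ with $V(T_0\phi)<a<V(\phi)$.

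On the compact set $\mathcal X\cap\{V\le a\}$ we have $V\circ T_0<a$. For large $n$ the same holds for $T_{D_n}$, and also $V(T_{D_n}\phi_n)<a<V(\phi_n)$. Once the orbit has entered $\mathcal X$ for good and passed close to $\phi_n$, it stays in $\{V<a\}$. This contradicts the fact that $\phi_n$ is a limit point.

Thus all limit points of $T_D$ are close to $\mathcal C$ when $D$ is small. The claim at intermediate times follows from continuous dependence and the invariance of $\mathcal C$ under the flow with $D=0$. ∎

### A.2 Persistence of waves

We use the following standard facts about delay equations [15]. A periodic orbit whose multiplier 1 is algebraically simple continues uniquely and differentiably under a smooth change of parameters, and its nonzero multipliers vary continuously. If the orbit is stable, its continuation attracts a fixed neighborhood exponentially, with asymptotic phase.

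The orbit of a traveling wave is invariant under rotations of the ring. By uniqueness, so is its continuation. Rotations commute with the flow, so they act on this orbit as a continuous group of time shifts. These shifts are nontrivial, since the solution is not spatially uniform. The continuation is therefore a traveling wave, with period $4+O(D)$.

### A.3 Proof of Proposition 3

We first note that $T_D'(\phi)$ has dense range. Over one unit of time, the range of the variational equation consists of all $C^1$ functions on $[0,1]$ with

$$\dot\eta(1)+D\eta(1)=-H(0)\eta(0),$$

because $H$ is invertible. These functions are dense among the continuous ones, and compositions of bounded operators with dense range have dense range.

**Lemma 4.** *If $M\subset\mathcal C$ has a gap, it has a closed neighborhood $\mathcal N$ such that, for small $D$, the histories whose $T_D$-orbits eventually stay in $\mathcal N$ form a meager set.*

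*Proof.* For $p\in M$, let $\Pi_p\neq0$ be the spectral projection of $T_0'(p)$ onto the multipliers of modulus greater than $\nu$. It depends continuously on $p$. The resolvents are uniformly bounded near the circle of radius $\nu$. Hence for some $\ell$, the operators $G_p=T_0'(p)^\ell$ satisfy

$$\|G_p\Pi_py\|\ge3\nu^\ell\|\Pi_py\|,\qquad\|G_p(1-\Pi_p)y\|\le\nu^\ell\|(1-\Pi_p)y\|.$$

Define the cone $\Gamma_p=\{y:\|(1-\Pi_p)y\|\le\|\Pi_py\|\}$. By these estimates and compactness, there are $\epsilon,c>0$ with the following property. If $p,p'\in M$, $\|p'-p\|\le\epsilon$, $y\in\Gamma_p$ and $\|y'-G_py\|\le\epsilon\|y\|$, then

$$y'\in\Gamma_{p'},\qquad\|\Pi_{p'}y'\|\ge2\|\Pi_py\|,\qquad\|y'-y\|\ge c\|y\|.\tag{21}$$

Put $S=T_D^\ell$. Choose $\delta>0$ so that $\|S'(\phi)-G_p\|\le\epsilon$ whenever $\|\phi-p\|\le2\delta$ and $D$ is small. Choose $\theta>0$ with $3\theta\le\epsilon$ and $2\theta(1+1/c)\le\delta$. Since $T_0$ fixes $M$ pointwise, $M$ has a closed neighborhood $\mathcal N$ of radius at most $\theta$ on which $\|S\phi-\phi\|\le\theta$ for small $D$.

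Suppose the orbits of $\phi$ and $\psi$ stay in $\mathcal N$. Let $y_n=S^n\psi-S^n\phi$, and pick $p_n\in M$ within $\theta$ of $S^n\phi$. Then $\|p_{n+1}-p_n\|\le\epsilon$ and $\|y_{n+1}-y_n\|\le2\theta$.

If $y_n\in\Gamma_{p_n}$ and $\|y_n\|\le\delta$, the mean value theorem allows us to apply (21). Its last inequality gives $\|y_n\|\le2\theta/c$, and hence $\|y_{n+1}\|\le\delta$. By induction, a nonzero $y_0\in\Gamma_{p_0}$ with $\|y_0\|\le\delta$ would give a bounded sequence with $\|\Pi_{p_n}y_n\|\ge2^n\|\Pi_{p_0}y_0\|$. So no such $y_0$ exists.

Now consider the closed set

$$Z_j=\{\phi:T_D^n\phi\in\mathcal N\text{ for all }n\ge j\}.$$

Suppose $\phi$ is an interior point, and pick $p_0\in M$ within $\theta$ of $T_D^j\phi$. By density of the range, some $v$ has $(T_D^j)'(\phi)v$ in the interior of $\Gamma_{p_0}$. For small $a>0$, the difference $T_D^j(\phi+av)-T_D^j\phi$ is then a small nonzero vector of that cone, which we have just excluded. Thus each $Z_j$ is nowhere dense. ∎

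To prove the proposition, choose mutually separated neighborhoods of the pieces of $\mathcal C$. Take them small enough for Appendix A.2 or Lemma 4 to apply. By Theorem 1(a), for small $D$ every orbit eventually lies in their union. It also moves by less than their separation at each step, because $T_0$ fixes $\mathcal C$ pointwise. It therefore ends up in a single neighborhood.

By Lemma 4, outside a meager set this is a neighborhood of a stable orbit. The union of the basins is open, and it is dense by Baire's theorem. ∎
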